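# A Critical Ensemble Size for Outliers in Square-Root Kalman Filters Under Weak Isotropic Nonlinearity

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Deterministic (square-root) ensemble Kalman filters are known from experiments to produce outlying members when cycled with a nonlinear model. This paper determines the ensemble size at which this begins, for fully observed expanding models whose nonlinearity has small traces and meets the ensemble in a uniformly random orientation. The observation noise tends to zero first; the ensemble size $n$ and the dimension $p$ then grow in proportion. For quadratic models the critical size is $n=(2+\sqrt2)p$. Below it, a single outlier is absorbed, and the Mahalanobis distances of an initially Gaussian ensemble stay concentrated for any polynomially long rescaled time. Above it, an arbitrarily slight outlier grows to an explicit level, and the distances of a Gaussian ensemble spread out spontaneously at a time identified to leading order. For other smooth models in the class, the critical ratio is an explicit function of one cubic coefficient. The stochastic filter with moment-matched perturbations and $n>2p+1$ has no such transition.

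## 1. Introduction

The ensemble Kalman filter (EnKF; Evensen 1994) has two main forms. The stochastic filter updates each member with a perturbed observation (Houtekamer and Mitchell 1998). The deterministic filter applies one affine map to all members (Anderson 2001; Tippett et al. 2003). The second form avoids sampling noise, but Lawson and Hansen (2004) found that under nonlinear dynamics it can leave much of the variance in a few outlying members.

Lei, Bickel and Snyder (2010) studied this difference as a question of robustness. For one update of an infinite ensemble, they showed that the deterministic filter is the more sensitive to wild contamination. They left open what happens in sequential use, where the filter has to live with the contamination it creates.

The evidence on that question is mainly numerical. An affine update cannot undo the distortion caused by a nonlinear forecast, and outliers result (Anderson 2010). They may come and go (Amezcua et al. 2012), and random mixing of the members removes them (Sakov and Oke 2008). Recent long-time theory concerns the ensemble mean and covariance (Sanz-Alonso and Waniorek 2024; Cheng et al. 2026; Del Moral et al. 2026). Beyond two moments, Jorgensen and Marzouk (2025) characterize the stochastic update among exact affine updates, and Hoffmann et al. (2026) prove that the infinite stochastic ensemble forgets non-Gaussianity under linear dynamics. To our knowledge, none of the published theory answers the following question: *for which ensemble sizes and dimensions does the cycled deterministic filter amplify outliers?*

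We answer it for weak isotropic nonlinearity in high dimension, under the assumptions of Sections 2a and 3b. One might expect distortions always to accumulate, since the update never removes them. In fact there is a sharp transition, at

$$\frac np=\frac{2+\theta+\sqrt{2+\theta^2}}{1+2\theta}.\tag{1}$$

Here $\theta$ measures the cubic part of the dynamics against the quadratic part, and the ratio is read as infinite if $\theta\le-1/2$. Quadratic models have $\theta=0$, so their critical ratio is $2+\sqrt2\approx3.41$, whatever their growth rates. Outliers are amplified when the ensemble is *larger* than the critical size.

Section 2 describes the filters and their small-noise behavior. Section 3 gives the intuition and then the main theorems. Section 4 works out examples, and Section 5 concludes. The proofs are in two appendices.

## 2. Cycled ensemble Kalman filters

### *a. The model and the two filters*

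Consider

$$x_{k+1}=F_k(x_k),\qquad y_k=x_k+\varepsilon\eta_k,$$

where $x_k\in\mathbb R^p$ and the $\eta_k$ are i.i.d. $N(0,I)$, independent of the maps $F_k$. The filter knows the maps. We measure the state from the true trajectory, so that $F_k(0)=0$ and $y_k=\varepsilon\eta_k$. The sequence $(F_k)_{k\in\mathbb Z}$ is stationary and ergodic, with derivatives up to order four uniformly bounded in a fixed neighborhood of $0$. All singular values of $J_k=DF_k(0)$ are at least $\rho>1$.

Let $n\ge p+2$. The initial ensemble is $\varepsilon$ times a fixed random ensemble with nonsingular covariance, independent of everything else. Each cycle applies $F_k$ to all members. From the forecast mean $\mu^{\rm f}$ and covariance $P^{\rm f}$ it computes

$$K=P^{\rm f}(P^{\rm f}+\varepsilon^2I)^{-1},\qquad \mu^{\rm a}=\mu^{\rm f}+K(y-\mu^{\rm f}),\qquad P^{\rm a}=(I-K)P^{\rm f}.$$

The two updates are

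$$x^{{\rm a}(i)}=x^{{\rm f}(i)}+K(y-x^{{\rm f}(i)}+e^{(i)}),\tag{STO}$$

$$x^{{\rm a}(i)}=\mu^{\rm a}+(P^{\rm a})^{1/2}U_k(P^{\rm f})^{-1/2}(x^{{\rm f}(i)}-\mu^{\rm f}),\tag{DET}$$

with $U_k$ orthogonal. In (STO) the perturbations are *moment-matched*: they are uniformly distributed subject to having sample mean zero, sample covariance $\varepsilon^2I$, and zero sample covariance with the forecast. Both updates then produce exactly $\mu^{\rm a}$ and $P^{\rm a}$.

For (DET) we assume one of two forms of isotropy.

- **(I)** $U_k=I$, the choice favored by Lei et al. (2010). The $F_k$ are i.i.d., $J_k=\rho I$, and $O^{\rm T}F_k(O\,\cdot)$ has the law of $F_k$ for every orthogonal $O$.
- **(II)** The $U_k$ are i.i.d. uniform orthogonal matrices, independent of everything else. No symmetry of the dynamics is required.

### *b. The shape of an ensemble*

Let $X$ be the $n\times p$ matrix of anomalies (members minus their mean). Put

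$$Z=X(X^{\rm T}X)^{-1/2},\qquad \Pi=ZZ^{\rm T},\qquad h_i=\Pi_{ii}=|z_i|^2,$$

where $z_i$ is row $i$ of $Z$. The *shape* $\Pi$ describes the ensemble up to invertible affine maps. It lies in the Grassmannian $\mathbb G$ of rank-$p$ orthogonal projections with $\Pi\mathbf 1=0$. The update (DET) leaves it unchanged.

The *leverage* $h_i$ is the squared Mahalanobis distance of member $i$ divided by $n-1$. It is also the largest share of the ensemble variance that this member supplies in any direction. The average leverage is always

$$\gamma=p/n.$$

The shape of a Gaussian sample is uniform on $\mathbb G$, and with high probability all its leverages are $\gamma+O(\sqrt{\log n/n})$. An outlier is a member whose leverage exceeds $\gamma$ by an amount of order one.

### *c. The small-noise behavior of the deterministic filter*

Let $\varepsilon^2\bar P_k$ be the stationary Kalman covariance of the linearized model, so that $\bar P_{k+1}^{-1}=J_k^{-\rm T}\bar P_k^{-1}J_k^{-1}+I$. With $L_k=((n-1)\bar P_k)^{1/2}$, define symmetric multilinear maps $T_k$ and $\Theta_k$ by

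$$(\varepsilon J_kL_k)^{-1}F_k(\varepsilon L_kz)=z+\varepsilon T_k(z,z)+\varepsilon^2\Theta_k(z,z,z)+O(\varepsilon^3).\tag{2}$$

For an independent uniform unit vector $e$, set

$$\nu=E|T_0(e,e)|^2,\qquad \theta=\nu^{-1}E[e\cdot\Theta_0(e,e,e)].$$

We assume $\nu>0$. The number $\theta$ does not depend on $n$.

**Proposition 1.** *Fix $n$ and $p$, and assume (I) or (II). As $\varepsilon\to0$, the shape of (DET) at cycle $\lfloor t/(\nu\varepsilon^2)\rfloor$ converges in law, uniformly on bounded intervals of $t$, to the diffusion $\Pi_t$ on $\mathbb G$ given by (A3).*

*Proof.* See Appendix A. □

Our results for (DET) are stated for this diffusion. By Proposition 1 they describe the filter itself when $\varepsilon\to0$ is taken first.

## 3. Comparing the filters over many cycles

### *a. Intuition*

Suppose that one member has leverage $h$ and all others have leverage $\gamma$. If all members received random kicks of equal size, $h$ would relax to $\gamma$, at rate $\gamma$ in our time units. But a quadratic term gives the exceptional member an excess kick variance $h^2-\gamma^2$. Only the residual of a kick after linear regression on the ensemble changes the shape, and this costs a factor $(1-h)^2$. Adding the effect of the cubic term suggests the drift

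$$\begin{aligned}\psi(h)&=-\gamma(h-\gamma)+(1-h)^2(h^2-\gamma^2)+2\theta h(1-h)(h-\gamma)\\&=h(h-\gamma)\left[(1-h)^2+(2\theta-\gamma)(1-h)-\gamma\right].\end{aligned}\tag{3}$$

Its slope at $\gamma$ is

$$\lambda=\gamma\left[2(1-\gamma)^2+2\theta(1-\gamma)-1\right],\tag{4}$$

which is positive exactly when $n/p$ exceeds the ratio (1).

This argument is only heuristic, because it treats the kicks as independent. All members pass through the same map, so their kicks are correlated, and the correlations change with the ensemble. The main work in the proofs is to control this feedback.

### *b. The influence of one member*

Consider a sequence of models satisfying (I) or (II), with $n,p\to\infty$. We assume that $\gamma$ and $\theta$ converge to limits in $(0,1)$ and $\mathbb R$. In limiting statements, $\gamma,\theta,\lambda,\psi$ denote the limits.

Write $T(z,z)_a=\sum_{b,c}T_{abc}z_bz_c$ and $|T|^2=\sum T_{abc}^2$. Define $({\rm tr}_1T)_a=\sum_bT_{abb}$ and $({\rm tr}_2T)_a=\sum_bT_{bba}$. We assume the *trace condition*

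$$E\left(|{\rm tr}_1T_0|^2+|{\rm tr}_2T_0|^2\right)\le \frac{C_0}{p}\,E|T_0|^2,\tag{5}$$

with $C_0$ independent of $p$. It says that the traces are of no larger order than those of a randomly chosen tensor.

**Theorem 2.** *Under these assumptions, start from a Gaussian sample and multiply the anomaly of its first member by a fixed $\chi\ge0$. Then, in probability and uniformly on bounded time intervals, $\max_{i>1}|h_i(t)-\gamma|\to0$ and $h_1(t)\to h(t)$, where*

$$\dot h=\psi(h),\qquad h(0)=\frac{\chi^2\gamma}{1-\gamma+\chi^2\gamma}.$$

*Proof.* See Appendix B. □

The bracket in (3) has exactly one zero below $1$, namely

$$h_*=1+\theta-\gamma/2-\sqrt{(\theta-\gamma/2)^2+\gamma},$$

and $h_*-\gamma$ has the sign of $\lambda$. Hence, as $t\to\infty$:

- If $\lambda<0$, then $h(t)\to\gamma$ for every $\chi>1$. The outlier is absorbed, however wild it was.
- If $\lambda>0$, then $h(t)\to h_*>\gamma$ for every $\chi>1$, however close to $1$. For every $\chi<1$, $h(t)\to0$, so the member collapses onto the ensemble mean.

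For a quadratic model with $n=10p$, ordinary members have leverage $0.1$ and $h_*\approx0.63$.

### *c. The critical ensemble size*

The same threshold governs an ensemble that has no contamination at all.

**Theorem 3.** *Under the assumptions of Section 3b, start from a Gaussian sample.*

*(i) If $\lambda<0$, then for every $m>0$ there is a $C$ such that*

$$P\Big(\sup_{t\le n^m}\max_i|h_i(t)-p/n|\le C\sqrt{\log n/n}\Big)\to1.$$

*(ii) If $\lambda>0$, then there is a $\delta_*>0$ such that for each $\delta\in(0,\delta_*)$ the time $\tau_\delta=\inf\{t:\max_i|h_i(t)-p/n|\ge\delta\}$ satisfies*

$$\frac{\tau_\delta}{\log n}\to\frac1{2\lambda}\quad\text{in probability.}$$

*Proof.* See Appendix B. □

Below the threshold the leverages stay as concentrated as those of a Gaussian sample, up to a constant. Above it they spread by an amount of order one after about $\log n/(2\lambda\nu\varepsilon^2)$ cycles. More accurate observations delay this event but do not prevent it.

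### *d. The stochastic filter*

**Theorem 4.** *In the model of Section 2a, fix $n>2p+1$. Let $\varepsilon\to0$ and $k\to\infty$ with $k=O(\varepsilon^{-2})$. Then the shape of (STO) at cycle $k$ converges in law to the shape of a Gaussian sample. Neither isotropy nor (5) is needed.*

*Proof.* See Appendix A. □

*Remark 5.* By (A1), the two filters have the same mean and covariance to leading order. The transition is therefore invisible in the first two moments at that order, and the theorems make no claim that one mean is more accurate than the other.

## 4. Examples

### *a. Quadratic maps*

Let $F_k(x)=J_kx+Q_k(x,x)$, so that $\theta=0$. The critical ratio is $2+\sqrt2$ in each of the following cases.

- $U_k=I$, $J_k=\rho I$, and the $Q_k$ are independent uniformly rotated copies of any nonzero tensor with vanishing traces. One such tensor is the advection term $(x_{a+1}-x_{a-2})x_{a-1}$ of Lorenz (1996).
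- $U_k=I$, $J_k=\rho I$, and the $Q_k$ are i.i.d. uniform on a sphere in tensor space.
- The $U_k$ are uniform and the $Q_k$ are as in the second case. The $J_k$ are any stationary ergodic sequence, independent of the $Q_k$, with singular values in a compact subinterval of $(1,\infty)$ that does not depend on $p$.

In the last two cases $T_0$ is the image of $Q_0$ under an independent linear map with bounded condition number. Its second-moment operator therefore has norm $O(p^{-3}E|T_0|^2)$. Each trace map has squared Hilbert–Schmidt norm $O(p^2)$, and (5) follows.

### *b. Quadratic flows*

Take $U_k$ and $Q_k$ as in the first case. Near $0$, let $F_k$ be $\rho$ times the time-one map of $\dot x=Q_k(x,x)$. That time-one map has cubic term $Q_k(x,Q_k(x,x))$. Averaging over the sphere gives

$$\theta=\frac{\sum Q_{abc}Q_{cab}}{|Q|^2}=\frac{3\varsigma-1}2,$$

where $\varsigma$ is the fraction of $|Q|^2$ in the fully symmetric part of $Q$.

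A gradient field has $\varsigma=1$ and critical ratio $1+1/\sqrt3$. A field with $x\cdot Q(x,x)=0$ has $\varsigma=0$, and then $\lambda<0$ at every ratio. Conservation of the Mahalanobis norm by the nonlinear flow thus removes the instability.

## 5. Conclusion

For weak isotropic nonlinearity with small traces, the robustness of the cycled deterministic filter is decided by the sign of (4). Small ensembles absorb an outlier although the update never changes their shape, while ensembles above the ratio (1) amplify it. The same formula holds for $U=I$ and for uniformly random $U$, so randomizing this matrix is no remedy. Moment-matched perturbed observations are one.

Three questions remain open. Theorem 3(ii) establishes the onset of the instability, but not the later state of the whole ensemble. We have not treated fixed noise levels. Finally, models with contracting directions or partial observations lie outside our assumptions; for them one may conjecture that $p$ is replaced by the number of growing directions.

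## APPENDIX A

## Small-noise behavior of the filters

Here $n$ and $p$ are fixed, and we condition on the initial ensemble. Diffusions of shapes go back to Kendall (1977), and the limit below is related to the isotropic flows of Baxendale and Harris (1986).

### *Mean and covariance*

Divide all states by $\varepsilon$, and let $\mu_k,P_k$ be the resulting analysis moments. With probability tending to one, $|\eta_k|\le\log(1/\varepsilon)$ during all $O(\varepsilon^{-2})$ cycles considered. We stop at the first violation. Put $\varepsilon'=\varepsilon\log^3(1/\varepsilon)$.

While $P_k^{\pm1}$ are bounded and $\mu_k=O(\log(1/\varepsilon))$, Taylor's formula gives, for both filters,

$$\begin{aligned}P_{k+1}^{-1}&=J_k^{-\rm T}P_k^{-1}J_k^{-1}+I+O(\varepsilon'),\\ P_{k+1}^{-1}\mu_{k+1}&=J_k^{-\rm T}P_k^{-1}\mu_k+\eta_{k+1}+O(\varepsilon').\end{aligned}\tag{A1}$$

Since $\|J_k^{-1}\|\le1/\rho$ and $P_{k+1}\le I$, these bounds persist by induction. Moreover $P_k=\bar P_k+O(\rho^{-2k}+\varepsilon')$.

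### *The limiting diffusion*

Write $I^\circ=I-\mathbf{11}^{\rm T}/n$, $N=I^\circ-\Pi$ and ${\rm sym}\,A=A+A^{\rm T}$. For small $W$, the column space of $I^\circ(Z+W)$ is that of $Z+NW(I+Z^{\rm T}W)^{-1}$. Its projection is therefore

$$\Pi+{\rm sym}(NWZ^{\rm T})+\mathcal Q(W)+O(\|W\|^3),\tag{A2}$$

where

$$\mathcal Q(W)=NWW^{\rm T}N-ZW^{\rm T}NWZ^{\rm T}-{\rm sym}(NWZ^{\rm T}WZ^{\rm T}).$$

Let $T=\nu^{-1/2}U^{\rm T}T_0(U\cdot,U\cdot)$, with $U$ uniform and independent, and let $\Sigma=E[T\otimes T]$. Write $W(T)$ for the matrix with rows $T(z_i,z_i)$. The limit is

$$\begin{aligned}d\Pi&=\left[E\,\mathcal Q(W(T))+\theta\,{\rm sym}(N\,{\rm diag}(h)\,\Pi)\right]dt+dM,\\ dM&={\rm sym}\left(N\,W(d\mathcal T)\,Z^{\rm T}\right),\end{aligned}\tag{A3}$$

where $\mathcal T$ is a tensor-valued Brownian motion with covariance $\Sigma$. By rotation invariance of $\Sigma$, the drift and covariance depend on $Z$ only through $\Pi$. They are smooth on the compact manifold $\mathbb G$, so the martingale problem has a unique solution (Stroock and Varadhan 1979, chapter 5).

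### *Proof of Proposition 1*

Expand $F_k$ about the analysis mean. Up to an invertible affine map, the forecast members are

$$z_i+\varepsilon\tilde T_k(z_i,z_i)+\varepsilon^2\tilde\Theta_k(z_i,z_i,z_i)+O(\varepsilon^3).$$

The tilded tensors are defined as in (2), with derivatives at $\varepsilon\mu_k$ and with $P_k$ in place of $\bar P_k$. They differ from $T_k,\Theta_k$ by $O(\rho^{-2k}+\varepsilon')$. The update preserves the shape, so (A2) gives the increment over a whole cycle.

In case (II), condition on the maps, the observations and the $U_j$ with $j<k$. This fixes $\Pi_k,\mu_k,P_k$, while $U_k$ rotates the two tensors uniformly relative to the ensemble. The rotated quadratic tensor has mean zero, and the rotated cubic term has mean proportional to $|z|^2z$. Thus the conditional mean and covariance of the increment are $\nu\varepsilon^2$ times those in (A3), with $(\Sigma,\theta)$ replaced by a bounded stationary ergodic sequence whose expectation is $(\Sigma,\theta)$. The errors sum to $o(1)$.

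In case (I), condition on the observations and the $F_j$ with $j<k$. Since $E\,D^2F_k(0)=0$, the same conclusion holds with one extra drift term. It comes from the dependence of $\tilde T_k$ on $\varepsilon\mu_k$, and equals $\varepsilon^2$ times a function that is smooth in $Z_k$ and linear in $\mu_k$. By (A1), $\mu_k$ agrees with a centered stationary autoregression, up to $O(\varepsilon')$ and a geometrically decaying transient. Also $Z_{k+1}=Z_k+O(\varepsilon')$, because $J_k=\rho I$ and $U_k=I$.

In both cases the martingale increments are $O(\varepsilon)$. The drift increments are $\varepsilon^2$ times quantities dominated by an integrable ergodic sequence, up to errors that sum to $o(1)$. This gives tightness and continuity of limit points.

Now cut time into blocks of $b$ cycles. Within a block $\Pi_k$ changes by $o(1)$, and in case (I) so does $Z_k$. Let $\varepsilon\to0$ and then $b\to\infty$. The $L^1$ ergodic theorem replaces each stationary coefficient by its expectation, which removes the extra drift. Every limit point therefore solves the martingale problem for (A3). □

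### *Proof of Theorem 4*

In the rescaled variables, (STO) reads

$$Z^{\rm a}=Z^{\rm f}(I-K)^{1/2}+VK^{1/2},$$

where $V$ is a uniform orthonormal $p$-frame orthogonal to $\mathbf 1$ and $Z^{\rm f}$. Condition on the maps. By (A1), each of the last $b$ cycles before cycle $k$ is, up to $o(1)$, a transition

$$Z\mapsto Z_+=ZO(I-K)^{1/2}+VK^{1/2}.$$

Here $O$ is orthogonal, $cI\le K\le(1-c)I$ for some $c>0$, and both are determined by the maps.

The transition operator $\mathcal P$ commutes with the orthogonal group $\mathcal O$ of $\mathbf 1^\perp$, which acts transitively on frames. Hence $\mathcal P$ preserves the uniform law and each isotypic component of $L^2$. By the Peter–Weyl theorem these components are finite-dimensional and span a dense subspace of the continuous functions.

Suppose that $\|\mathcal P\varphi\|_{L^2}=\|\varphi\|_{L^2}$ for a continuous $\varphi$. Equality in Jensen's inequality shows that $\varphi(Z_+)$ never depends on $V$. Fix one pair $(Z,Z_+)$. Then $g\mapsto\varphi(gZ_+)$ is right-invariant under the stabilizers of both $Z$ and $Z_+$.

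These stabilizers are the orthogonal groups of two subspaces of dimension $n-1-p$. The subspaces span $\mathbf 1^\perp$ because $K$ is invertible, and they share a unit vector $e$ because $n-1>2p$. The Lie algebra they generate contains $e\wedge v$ for every $v\in\mathbf 1^\perp$, so it is the whole Lie algebra of $\mathcal O$. The stabilizers also contain reflections. They therefore generate $\mathcal O$, and $\varphi$ is constant.

By compactness of the set of $(O,K)$, the operators $\mathcal P$ are uniform strict contractions on each nonconstant component. Letting $\varepsilon\to0$ and then $b\to\infty$ proves the theorem. □

## APPENDIX B

## Proofs of the main theorems

### *Notation and standard facts*

In this appendix $\gamma,\theta,\lambda,\psi$ have their finite-$n$ values. Constants $c,C$ do not depend on $n$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_r$ for the $\ell^r$ norm of a vector or the Schatten norm of a matrix, and $\|\cdot\|_{r\to r}$ for the operator norm on $\ell^r$. Matrix error terms are measured in operator norm, and vector error terms entrywise.

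Put $A^\circ=I^\circ AI^\circ$ and $v^\circ=I^\circ v$. The entrywise product is $A\circ A'$, and ${\rm off}\,A$ is $A$ with its diagonal set to zero. Let

$$\ell=n^{-1/2}(\log n)^{1/2},\qquad \zeta=n^{-1/2}(\log n)^{1/3}=o(\ell).$$

We use three standard facts.

**(F1)** For $r\ge2$, the diagonal of $A$ has $\ell^r$ norm at most $\|A\|_r$, and

$$\|A\circ A'\|_r\le\max_{i,j}|A_{ij}|^{2/r}\,\|A\|^{1-2/r}\|A'\|_r,\qquad \|A\|_{r\to r}\le\|A\|^{2/r}\|A\|_{\infty\to\infty}^{1-2/r}.$$

Both inequalities follow by interpolation between $r=2$ and $r=\infty$. At $r=\infty$ the first is Schur's inequality.

**(F2)** If $\Pi$ is uniform on $\mathbb G$ and $\varphi$ is $\Lambda$-Lipschitz for the geodesic Frobenius metric, then $P(|\varphi-E\varphi|>y)\le2e^{-cny^2/\Lambda^2}$ (Meckes 2019, chapter 5).

**(F3)** If a continuous martingale $\xi$ has $d\langle\xi\rangle\le v\,dt$, and $\kappa\in\{\gamma,2\gamma\}$, then

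$$P\Big(\sup_{t\le n^m}\Big|\int_0^te^{-\kappa(t-s)}d\xi_s\Big|>y\Big)\le Cn^me^{-cy^2/v}.$$

This is the exponential martingale inequality, applied once for each unit time interval.

### *The covariance of the kicks*

Every orthogonally invariant tensor is a combination of pairings of its indices (Weyl 1939). So for vectors $v,v'$ and symmetric matrices $A,A'$,

$$\begin{aligned}\langle\Sigma(v\otimes A),v'\otimes A'\rangle={}&\alpha\,(v\cdot v')\,{\rm tr}(AA')+\beta\,Av'\cdot A'v\\&+c_1(v\cdot v')\,{\rm tr}A\,{\rm tr}A'+c_2\,Av\cdot A'v'\\&+c_3\left({\rm tr}A\;v\cdot A'v'+{\rm tr}A'\;v'\cdot Av\right).\end{aligned}\tag{B1}$$

**Lemma 6.** *Under (5), $\|\Sigma\|=O(p^{-1})$, $\alpha=p^{-1}+O(p^{-2})$, $\beta=O(p^{-1})$ and $c_j=O(p^{-2})$.*

*Proof.* The spherical average of $|T(e,e)|^2$ is $(2|T|^2+|{\rm tr}_1T|^2)/(p(p+2))$. Hence ${\rm tr}\,\Sigma\le p(p+2)/2$.

The tensors with vanishing traces split into the fully symmetric ones and their orthogonal complement. Both parts have dimension of order $p^3$, and $\Sigma$ acts on them as $\alpha+\beta$ and $\alpha-\beta/2$. Since $\Sigma\ge0$, it follows that $\alpha,\beta=O(p^{-1})$.

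The remaining space has dimension $2p$ and is spanned by the ranges of the adjoints of the two trace maps. Their Gram matrix is

$$\begin{pmatrix}p&1\\1&(p+1)/2\end{pmatrix}\otimes I_p.$$

By (5), the trace of $\Sigma$ on this space is $O(1)$. By rotation invariance each eigenvalue there has multiplicity at least $p$. So $\|\Sigma\|=O(p^{-1})$.

The sum of the last three terms in (B1) thus has norm $O(p^{-1})$, and the Gram matrix gives $c_j=O(p^{-2})$. Finally, $E|T(e,e)|^2=1$ reads $p\alpha+\beta+pc_1+c_2+2c_3=1$. □

### *The drift*

Set

$$f=h-\gamma\mathbf 1,\qquad d_i=h_i^2-\gamma^2,\qquad \Omega=\Pi\circ\Pi,\qquad S={\rm off}\,\Omega,\qquad g=Nh.$$

Then $\sum f_i=0$, $\|\Omega\|\le1$, and $\|g\|_2,\|\Pi h\|_2\le\|f\|_2\le\sqrt n$. For $W=W(T)$, formula (B1) gives

$$\begin{aligned}E\,WW^{\rm T}&=(p\alpha+\beta+c_2)\Omega+(pc_1+2c_3)hh^{\rm T},\\ E\,W^{\rm T}NW&=(\alpha\,{\rm tr}N\Omega+c_1\|g\|_2^2)I+Z^{\rm T}\left[(\beta+c_2)N\circ\Pi+2c_3\,{\rm diag}(g)\right]Z,\\ E\,WZ^{\rm T}W&=\left[(\alpha+c_2)\Omega+(\beta+c_3)\,{\rm diag}(\Pi h)+(c_1+c_3)hh^{\rm T}\right]Z.\end{aligned}$$

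By Lemma 6,

$$E\,\mathcal Q(W)=N\Omega N-p^{-1}{\rm tr}(N\Omega)\,\Pi+O(\mathcal E),\qquad \mathcal E=n^{-1/2}+\|f\|_2^2/n.$$

Let $Y=\Pi-\frac p{n-1}I^\circ$, whose diagonal is $f$. Substitute $\Omega=\gamma^2I+{\rm diag}(d)+S$. The term $\gamma^2I$ contributes $-\gamma(1-1/n)Y$, and $\sum_i N_{ii}d_i=O(\|f\|_2^2)$ because $\sum f_i=0$. We obtain

$$dY=(-\gamma Y+G)\,dt+dM,$$

$$G=N({\rm diag}(d)+S^\circ)N+\theta\,{\rm sym}(N\,{\rm diag}(f)\,\Pi)-p^{-1}{\rm tr}(NS^\circ)\,\Pi+O(\mathcal E).\tag{B2}$$

Take the diagonal, using $N_{ij}=-\Pi_{ij}-1/n$ for $i\ne j$. This gives

$$dh_i=(\psi(h_i)+w_i)\,dt+dM_{ii},\tag{B3}$$

$$w_i=[S(d-2\theta f)]_i+(NS^\circ N)_{ii}-p^{-1}{\rm tr}(NS^\circ)\,h_i+O(\mathcal E).$$

The feedback neglected in Section 3a is thus carried by $S$.

### *The noise*

For symmetric $A$ we have $\langle A,dM\rangle=2\langle d\mathcal T,\sum_k(NAZ)_k\otimes z_kz_k^{\rm T}\rangle$, where $(NAZ)_k$ is row $k$. The last tensor has squared norm ${\rm tr}[(NAZ)^{\rm T}\Omega\,NAZ]\le\|A\|_2^2$. Hence, for every adapted $A$,

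$$\text{the quadratic variation of }\langle A,dM\rangle\text{ is at most }Cn^{-1}\|A\|_2^2\,dt.\tag{B4}$$

Define $V_{ij}=d\langle M_{ij}\rangle/dt$ and $u_i=(N\Omega N)_{ii}\in[0,1]$. We claim that

$$V^\circ=V'+O(n^{-1/2}),\qquad V'=\alpha\,{\rm sym}(u^\circ f^{\rm T}).\tag{B5}$$

With $A_i=\sum_kN_{ik}z_kz_k^{\rm T}$ we have $dM_{ij}=\langle d\mathcal T,z_j\otimes A_i+z_i\otimes A_j\rangle$. Since ${\rm tr}(A_iA_j)=(N\Omega N)_{ij}$ and ${\rm tr}A_i=g_i$,

$$\begin{aligned}V_{ij}={}&\alpha\left[u_ih_j+h_iu_j+2\Pi_{ij}(N\Omega N)_{ij}\right]\\&+\beta\left[|A_iz_j|^2+|A_jz_i|^2+2A_iz_i\cdot A_jz_j\right]+O\left(n^{-2}(1+g_i^2+g_j^2)\right).\end{aligned}$$

The first two terms give $V'$ after centering. The others are bounded as follows.

- $\|\Pi\circ(N\Omega N)\|\le1$, by Schur's inequality.
- The matrix $(|A_iz_j|^2)$ has row sums $u_i\le1$. Its column sums are at most $1$, because $\sum_iA_i^2=Z^{\rm T}(N\circ\Pi)Z\le I$.
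- The vectors $A_iz_i$ are the rows of $(N\circ\Pi)Z$, so their Gram matrix has norm at most $1$.
- The final error has norm $O(n^{-2}(n+\sqrt n\,\|g\|_2^2))=O(n^{-1/2})$.

This proves (B5).

### *Separating noise from drift*

Let $\Xi_0$ be the matrix $Y$ of the initial Gaussian sample, before any member is displaced. Write $Y=\Xi+R$, where

$$d\Xi=-\gamma\Xi\,dt+dM,\qquad dR=(-\gamma R+G)\,dt.$$

**Lemma 7.** *Fix $m$. With probability tending to one, for all $t\le n^m$, we have $\max|\Xi_{ij}|\le C\ell$, $\|\Xi\|\le C$, and*

$$S^\circ=B+\int_0^te^{-2\gamma(t-s)}V'_s\,ds+\left[{\rm off}(2\,\Xi\circ R+R\circ R)\right]^\circ,\tag{B6}$$

*where $\|B\|\le C\zeta$ and $\|B\|_{\infty\to\infty}\le C$.*

*Proof.* The entry bound follows from (F2), (F3) and (B4). The norm bound follows from $\|\Xi_0\|\le1$, (F3), (B4) and a $1/4$-net of the unit ball of size $9^n$. Stop the process if either bound fails.

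For $i\neq j$ we have $\Pi_{ij}=Y_{ij}-p/(n(n-1))$. Hence $S-\Xi\circ\Xi-{\rm off}(2\,\Xi\circ R+R\circ R)$ has operator norm $O(\ell^2)$ and bounded absolute row sums. The absolute row sums of $\Xi\circ\Xi$ and $V'$ are also bounded. So the matrix $B$ defined by (B6) satisfies $\|B\|_{\infty\to\infty}\le C$.

By Itô's formula,

$$\Xi\circ\Xi=e^{-2\gamma t}\,\Xi_0\circ\Xi_0+\Gamma_t+\int_0^te^{-2\gamma(t-s)}V_s\,ds,\qquad \Gamma_t=2\int_0^te^{-2\gamma(t-s)}\,\Xi\circ dM.$$

In view of (B5), it remains to bound $\|\Gamma_t\|$ and $\|(\Xi_0\circ\Xi_0)^\circ\|$ by $C\zeta$.

For $a,b$ in the unit ball,

$$\sum_{i,j}\Xi_{ij}^2a_i^2b_j^2\le C\,v(a,b),\qquad v(a,b)=\min(\|a\|_\infty^2,\|b\|_\infty^2,\ell^2).$$

So (B4) and (F3) give

$$P\Big(\sup_{t\le n^m}|a^{\rm T}\Gamma_tb|>C_1\zeta\Big)\le Cn^m\exp\left(-cC_1^2n\zeta^2/v(a,b)\right).\tag{B7}$$

We now split vectors by the size of their entries, a familiar device for random matrices (e.g., Latała 2005). Every unit vector is the sum of a *flat* vector, with entries at most $\zeta$ in modulus, and a *sparse* vector, with at most $\zeta^{-2}=n(\log n)^{-2/3}$ nonzero entries.

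If $a$ or $b$ is flat, the exponent in (B7) is at most $-cC_1^2n$. The flat vectors in the unit ball form a symmetric convex body, which has a $1/4$-net of size $9^n$ in its own norm. The union bound therefore succeeds for large $C_1$.

If both are sparse, the exponent is at most $-cC_1^2n(\log n)^{-1/3}$. The number of pairs of net points, over all supports, is at most $\exp(Cn(\log n)^{-2/3}\log\log n)$. The union bound succeeds again. Thus $\sup_t\|\Gamma_t\|\le C\zeta$.

For the initial term, consider the matrix $H$ with entries $\min(Y_{ij}^2,C^2\ell^2)$, as a function on $\mathbb G$. The rows of $Y$ have length at most $1$, so $a^{\rm T}Hb$ has squared Lipschitz constant $O(v(a,b))$. By (F2), $H-EH$ satisfies (B7), and so has norm $O(\zeta)$. Exchangeability gives $\|(EH)^\circ\|=O(\ell^2)$. Finally $H=\Xi_0\circ\Xi_0$ when the entry bound holds. □

From here on we work on the event of Lemma 7. On it, $\|R\|\le\|Y\|+\|\Xi\|\le C$.

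### *Proof of Theorem 2*

Constants may depend on $\chi$ and on the time horizon. Let $e_1$ be the first coordinate vector. The displacement multiplies the anomaly matrix by $D=I+(\chi-1)e_1^\circ e_1^{\circ\rm T}$. The new shape is

$$DZ(I+\kappa z_1z_1^{\rm T})^{-1}Z^{\rm T}D,\qquad \kappa=\chi^2-1+O(1/n).$$

This gives the stated limit of $h_1(0)$. It also shows that $R_0$ is a bounded combination of outer products of $e_1^\circ$ and $Zz_1$. Hence $\|R_0\|_2\le C$, and all entries of $R_0$ other than $(1,1)$ are $O(\ell)$.

Define

$$q_t=\max\Big(\|S^\circ\|,\max_{(i,j)\ne(1,1)}|Y_{ij}|\Big),\qquad \mathcal I_t=\ell+\int_0^tq_s\,ds.$$

In (B2), separate the contribution of the first member,

$$G''=d_1Ne_1e_1^{\rm T}N+\theta f_1\,{\rm sym}(Ne_1e_1^{\rm T}\Pi).$$

Then $\|G''\|_2\le C$, the entries of $G''$ other than $(1,1)$ are $O(q_t+\ell)$, and $\|G-G''\|\le C(q_t+\ell)$. Correspondingly $R=R'+R''$, with $R_0$ included in $R''$. Here $\|R'\|\le C\mathcal I_t$, $\|R''\|_2\le C$, and the entries of $R''$ other than $(1,1)$ are $O(\mathcal I_t)$. This bounds the entries of $Y$ that appear in $q_t$ by $C\mathcal I_t$.

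In (B6), the terms containing $R'$ are $O(\mathcal I_t)$ by Schur's inequality. The remaining product, ${\rm off}(2\Xi+R'')\circ R''$, has Frobenius norm $O(\mathcal I_t)$. Also $\|V'\|\le C\|f\|_2/\sqrt n\le C(q_t+\ell)$. Therefore $q_t\le C\mathcal I_t$, and Gronwall's inequality gives $q_t\le C\ell$.

This proves the claim for $i>1$. Since $S_{11}=0$ and the row sums of $S$ are at most $1$, it also gives $w_1=O(\ell)$. From $dM=d\Xi+\gamma\Xi\,dt$ we have $M_{11}=O(\ell)$. A second application of Gronwall's inequality, to (B3), completes the proof. □

### *Proof of Theorem 3*

Gronwall's inequality loses too much over long times. We use instead a norm in which the feedback through $S$ has a small coefficient.

Fix a small $\omega\in(0,1/e)$ and put $r=\log n/\log(1/\omega)$, so that $n^{-1/r}=\omega$. Below, constants do not depend on $\omega$, and $n$ is large depending on $\omega$. Set

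$$a_t=\|f_t\|_r,\qquad \bar a_t=\sup_{s\le t}a_s,\qquad \sigma_t=\sup_{s\le t}\|S_s^\circ\|_r,\qquad x=\bar a_t+\sigma_t.$$

*Step 1: linearization.* We show that, as long as $\bar a_t\le\omega$,

$$df_i=(\lambda f_i+\varrho_i)\,dt+dM_{ii},\qquad \|\varrho_t\|_r\le C\omega\,\bar a_t+C\zeta/\omega.\tag{B8}$$

Hölder's inequality gives

$$\|A\|_r\le\|A\|/\omega,\qquad \|f\|_2^2\le n\omega^2a_t^2,\qquad |{\rm tr}(NS^\circ)|\le n\omega\|S^\circ\|_r.$$

Suppose that $x\le1$. Since $R_0=0$, (B2) yields

$$\|R\|\le\|R\|_r\le C(x+\zeta/\omega).$$

The vector $u$ is the diagonal of $\gamma^2N+N({\rm diag}(d)+S^\circ)N$, so $\|u^\circ\|_r\le Cx$. As $\alpha=O(1/n)$, Hölder's inequality gives

$$\|V'\|_r+\|V'\|_{r\to r}\le Cx^2.$$

Both $\ell^{2/r}$ and $\zeta^{2/r}$ tend to $\omega$. So (F1) gives

$$\|\Xi\circ R\|_r\le C\omega\|R\|_r,\qquad \|R\circ R\|_r\le\|R\|_r^2,\qquad \|B\|_{r\to r}\le C\omega.$$

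By Cauchy–Schwarz, the absolute row and column sums of $\Xi\circ R$ and $R\circ R$ are at most $C\|R\|$. Substituting these bounds in (B6),

$$\sigma_t\le C(\omega+x)x+C\zeta/\omega,\qquad \|S^\circ\|_{r\to r}\le C(\omega+x).$$

Initially $\sigma_0\le C\zeta/\omega$. For small $\omega$, the first inequality and continuity show that $\sigma_t$ cannot reach $\omega$ while $\bar a_t\le\omega$. During that time, therefore,

$$\sigma_t\le C\omega\,\bar a_t+C\zeta/\omega,\qquad \|S^\circ\|_{r\to r}\le C\omega.$$

Now return to (B3). We have $\psi(h_i)=\lambda f_i+O(f_i^2)$, $d_i=2\gamma f_i+f_i^2$, $\|f\|_\infty\le\omega$ and $\|S\|_{r\to r}\le1$. The row sums of $S$ are $h_i-h_i^2$ and $\sum f_i=0$, so

$$Sf=S^\circ f+O(\|f\|_2^2/n).$$

These bounds prove (B8).

We also record an estimate for the noise. Integration by parts in $dM=d\Xi+\gamma\Xi\,dt$ gives

$$\Big\|\Big(\int_t^{t+s}e^{\lambda(t+s-t')}dM_{ii}(t')\Big)_{i\le n}\Big\|_r\le C\ell/\omega.\tag{B9}$$

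This holds within the time horizon for all $s$ if $\lambda<0$, and for $s\le2/\lambda$ if $\lambda>0$. Likewise $a_0\le C\ell/\omega$.

*Step 2: part (i).* If $\lambda<0$, variation of constants in (B8) gives $\bar a_t\le C\ell/\omega+C\omega\bar a_t$. Fix $\omega$ with $C\omega\le1/2$. Then $\bar a_t\le2C\ell/\omega$, so $\bar a_t$ does not reach $\omega$ before time $n^m$. Since $\|f\|_\infty\le a_t$, part (i) follows.

*Step 3: leaving the noise level.* Let $\lambda>0$ and take $m=1$. Initially $h_1/(1-1/n)$ has the law ${\rm Beta}(p/2,(n-1-p)/2)$. By Stirling's formula, its density at a small distance $y$ from its mean is at least $c\sqrt n\,e^{-Cny^2}$. Hence $P(|f_1(0)|\ge c\ell)\ge n^{-1/2}$ for a small $c$, and

$$(Ea_0^r)^{1/r}\ge c\,\omega^{-1/2}\ell.$$

The function $a_0$ is 1-Lipschitz on $\mathbb G$. By (F2), its fluctuation has $L^r$ norm at most $C\sqrt{r/n}\le C\ell$. A second use of (F2) shows that, with probability tending to one,

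$$a_0\ge c\,\omega^{-1/2}\ell-C\ell.$$

At time zero choose $\phi$ with $\|\phi\|_{r/(r-1)}=1$ and $\phi\cdot f_0=a_0$. Then $\|\phi\|_2\le1$. By (B4), the martingale $\int_0^te^{-\lambda s}\sum_i\phi_i\,dM_{ii}$ has total quadratic variation $O(1/n)$. With probability tending to one, it stays below $\ell$ in modulus.

Put $\kappa_0=\omega^{-5/4}\ell$, which exceeds $a_0$ for small $\omega$. Until $a_t$ reaches $\kappa_0$, (B8) gives $\|\varrho\|_r\le C\omega^{-1/4}\ell$. This is where $\zeta=o(\ell)$ is needed. For small $\omega$ it follows that

$$e^{-\lambda t}a_t\ge e^{-\lambda t}\phi\cdot f_t\ge\left(c\,\omega^{-1/2}-C\omega^{-1/4}\right)\ell\ge\ell.$$

So $a_t$ reaches $\kappa_0$ by time $5\log(1/\omega)/(4\lambda)$.

*Step 4: growth.* Let $t_j$ be the first time that $a_t=\kappa_j:=e^j\kappa_0$. Suppose $\kappa_{j+1}\le\omega$. For $s\le\min(2/\lambda,t_{j+1}-t_j)$, (B8) and (B9) give

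$$|a_{t_j+s}-e^{\lambda s}\kappa_j|\le C\omega\kappa_j+C\ell/\omega\le C\omega^{1/4}\kappa_j.$$

Hence $t_{j+1}-t_j=(1+O(\omega^{1/4}))/\lambda$. There are $(1/2+o(1))\log n$ levels $\kappa_j\le\omega$. The last of them is therefore reached at a time

$$t(\omega)=\left(1+O(\omega^{1/4})+o(1)\right)\frac{\log n}{2\lambda}.$$

Up to that time $\|f\|_\infty\le\omega$. At that time $\|f\|_\infty\ge\omega\|f\|_r\ge\omega^2/e$.

Fix one admissible value $\omega_0$ and put $\delta_*=\omega_0^2/e$. Let $\omega<\delta<\delta_*$. Then

$$t(\omega)\le\tau_\delta\le t(\omega_0).$$

At time $t(\omega)$, the norm associated with $\omega_0$ is at least $\|f\|_\infty\ge\omega^2/e$. Only a bounded number of its levels remain, so $t(\omega_0)\le t(\omega)+O(1)$, with a constant depending on $\omega$. Letting $n\to\infty$ and then $\omega\to0$ proves part (ii). □
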